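\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{^{\rm T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ri}{\operatorname{ri}}

\title{\bf A complexity dichotomy for the stability of the zero solution of split equality and split feasibility problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} Huong, Xu and Yen characterized the Lipschitz-likeness of the solution maps of convex split equality and split feasibility problems, under matrix perturbations, at every nonzero solution. Their test involves only normal cones. We determine how far such a test extends to the zero solution when the constraint sets are Cartesian powers of a fixed closed convex set $D$ containing the origin (for split feasibility, the first set is the whole space). If $D$ is flat at the origin in a second-order sense, stability is decided by their condition together with one condition on tangent cones. For every other $D$ this test is false, and deciding stability is coNP-hard. Hardness holds for matrices with entries in a fixed finite set, and even if Lipschitz-likeness only has to be told apart from discontinuity. For split feasibility with a planar disc passing through the origin, the question is coNP-complete, although at nonzero solutions it reduces to linear programming. For one five-dimensional spectrahedron it is complete for the universal theory of the reals, which is the worst possible for semialgebraic sets defined over the rationals.
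\end{quote}

\section{Introduction}

Let $C\subset\R^n$ and $Q\subset\R^m$ be nonempty closed convex sets. The \emph{split feasibility problem} (SFP) of Censor and Elfving~\cite{CE} and the \emph{split equality problem} (SEP) of Moudafi~\cite{Mou} have the solution maps
\begin{align*}
S_1(A)&=\{x\in C: Ax\in Q\}, && A\in\R^{m\times n},\\
S(A,B)&=\{(x,y)\in C\times Q: Ax=By\}, && (A,B)\in\R^{l\times n}\times\R^{l\times m}.
\end{align*}
Huong, Xu and Yen~\cite{HXY} asked when these maps are Lipschitz-like, that is, have the Aubin property~\cite{Aub}. They proved that $S$ is Lipschitz-like at a point $((\bar A,\bar B),(\bar x,\bar y))$ of its graph if
\begin{equation}\label{HXY}
(\bar A\tr)^{-1}(-N(\bar x;C))\cap(\bar B\tr)^{-1}(N(\bar y;Q))=\{0\},
\end{equation}
and that \eqref{HXY} is necessary if $(\bar x,\bar y)\ne(0,0)$. They proved the same for $S_1$, with $\bar B=I$ and $\bar y=\bar A\bar x$. Their examples show that necessity fails at the zero solution.

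Condition \eqref{HXY} is a form of Robinson's constraint qualification~\cite{Rob}. It asks whether a convex cone is trivial, so it can be checked by solving convex feasibility problems. One would like a comparable test for the one solution that has been left out. The later work known to us does not give one. The sequel~\cite{HXY2} adds right-hand-side perturbations, which remove the special role of the origin. Uderzo gives sufficient conditions for Lipschitzian properties of more general parameterized problems~\cite{U1} and estimates their graphical derivatives~\cite{U2}.

We show that, unless ${\rm P}={\rm NP}$, no efficient test exists even for very simple sets, and we identify the geometry responsible. Fix a closed convex set $D\subset\R^d$ with $0\in D$. We consider (SEP) with $C=Q=D^k$, and (SFP) with $C=\R^n$ and $Q=D^k$. The latter is a problem with multiple output sets~\cite{RTM}: it asks that $A_bx\in D$ for $b=1,\dots,k$. Since $D$ is fixed, the matrices are the only input. Exactly one of two cases occurs (Theorems~\ref{thmSEP} and~\ref{thmSFP}).
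\begin{itemize}
\item[(a)] $D$ is \emph{flat at the origin}, as defined in Section~\ref{prelim}. Then the zero solution is stable if and only if \eqref{HXY} holds or the problem with the sets replaced by their tangent cones has only the zero solution.
\item[(b)] $D$ is not flat at the origin. Then this test is false, and deciding stability of the zero solution is coNP-hard.
\end{itemize}
No smoothness or semialgebraicity of $D$ is assumed. Polyhedra and cones are flat. A set with $C^2$ boundary through the origin is flat only if all its principal curvatures vanish there. For (SFP) we also find the exact complexity in the smooth case and the worst case over semialgebraic sets (Theorem~\ref{thmExact}).

Hardness of the Aubin property is known for linear complementarity problems, by combining the results of Dontchev and Rockafellar~\cite{DR} and Coxson~\cite{Cox}. There complementarity is part of the model. Here every solution set is convex, and in the hard instances the unperturbed one is $\{0\}$. Complementarity arises instead from curvature: instability requires a multiplier and a tangent direction that do not meet in a curved block.

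Several ingredients are borrowed. Second-order conditions for stability without Robinson's qualification were developed by Gfrerer~\cite{Gf} and by Gfrerer and Mordukhovich~\cite{GM}. Lemma~\ref{crit} is an auxiliary criterion in that spirit, proved by an Ekeland-type penalization. Encoding Boolean variables by complementarity is classical~\cite{Chung}. Dichotomies over a fixed type of constraint go back to Schaefer~\cite{Sch}; see~\cite{BJO} for semialgebraic constraints.

Section~\ref{prelim} introduces flatness and recalls the results that we use. Sections~\ref{secSEP} and~\ref{secSFP} treat (SEP) and (SFP), and Section~\ref{concl} concludes.

Vectors carry the Euclidean norm and matrices the operator norm. We write $\ri F$ for the relative interior of a convex set $F$. For $\xi\in\R^s$ and a vector $w$, we put $\xi\otimes w=(\xi_1w,\dots,\xi_sw)$, and $X\otimes w=\{\xi\otimes w:\xi\in X\}$.

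\section{Preliminaries}\label{prelim}

A set-valued map $\Phi$ is \emph{Lipschitz-like} at a point $(\bar p,\bar u)$ of its graph if there are neighborhoods $U$ of $\bar p$ and $V$ of $\bar u$, and $\ell>0$, such that
\[
\dist(u,\Phi(p))\le\ell\|p-p'\|\qquad\text{for all }p,p'\in U,\ u\in\Phi(p')\cap V.
\]
It is \emph{inner semicontinuous} at $(\bar p,\bar u)$ if $\dist(\bar u,\Phi(p))\to0$ as $p\to\bar p$. We call $\Phi$ \emph{discontinuous near} $(\bar p,\bar u)$ if inner semicontinuity fails at points of the graph arbitrarily close to $(\bar p,\bar u)$. This excludes Lipschitz-likeness, and also its analogue for any other modulus of continuity.

Let $\Omega\subset\R^\nu$ be closed and convex with $0\in\Omega$. Let $N(u;\Omega)$ be the normal cone of convex analysis. Put $N_\Omega=N(0;\Omega)$, and let $T_\Omega$, the closure of $\bigcup_{t>0}t^{-1}\Omega$, be the tangent cone at the origin. Since $0\in\Omega$,
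\begin{equation}\label{nonneg}
\ip vu\ge0\qquad\text{whenever }u\in\Omega,\ v\in N(u;\Omega).
\end{equation}
For a unit vector $v$, this number is the distance from the origin to the supporting hyperplane at $u$.

A pair $(v,w)$ is \emph{complementary} if $v\in N_\Omega$, $w\in T_\Omega$ and $\ip vw=0$. A pair $(v,w)$ is \emph{flat along} a sequence of positive numbers $t_i\to0$ if there are $u_i\in\Omega$ and $v_i\in N(u_i;\Omega)$ with
\begin{equation}\label{flat}
v_i\to v,\qquad u_i/t_i\to w,\qquad \ip{v_i}{u_i}/t_i^2\to0.
\end{equation}
It is \emph{flat} if it is flat along some sequence. The set $\Omega$ is \emph{flat at the origin} if there is one sequence along which all complementary pairs are flat.

We use the following elementary facts.
\begin{itemize}
\item[(F1)] Flat pairs are complementary. This follows by passing to the limit in \eqref{flat}.
\item[(F2)] If $v\in N_\Omega$ and $w\in T_\Omega$, then $(v,0)$ and $(0,w)$ are flat along every sequence, with $\ip{v_i}{u_i}=0$. For the first pair take $u_i=0$ and $v_i=v$. For the second take $v_i=0$ and let $u_i$ be the projection of $t_iw$ onto $\Omega$; the sets $t^{-1}\Omega$ increase as $t\downarrow0$, so $u_i/t_i\to w$.
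\item[(F3)] If $(v,w)$ is flat along $(t_i)$ and $\alpha,\beta>0$, then $(\alpha v,\beta w)$ is flat along $(t_i/\beta)$.
\item[(F4)] A pair for a Cartesian product is complementary if and only if each of its blocks is. By \eqref{nonneg}, it is flat along $(t_i)$ if and only if each block is. In particular, if $D$ is flat at the origin, so are $D^k$ and $\R^n\times D^k$.
\item[(F5)] The pair $(v,w)$ is flat along $(t_i)$ if and only if $\delta_{t_i}(v,w)\to0$, where
\[
\delta_t(v,w)=\inf\big\{\|v'-v\|+\|u/t-w\|+\ip{v'}u/t^2:\ u\in\Omega,\ v'\in N(u;\Omega)\big\}.
\]
Each function $\delta_t$ is $1$-Lipschitz in $v$ and in $w$.
\end{itemize}

We reduce from two problems. An instance of \emph{positive one-in-three satisfiability} is a family of three-element subsets of $\{1,\dots,r\}$, called clauses. A solution is a vector $\alpha\in\{0,1\}^r$ with $\sum_{j\in c}\alpha_j=1$ for every clause $c$. Solvability is NP-complete (\cite{Sch} and \cite[problem LO4]{GJ}).

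The class $\exists\R$ consists of the problems that reduce in polynomial time to deciding existential sentences over the real field. Their complements form the class $\forall\R$, which contains coNP. An instance of \emph{ETR-INV} is a system of equations of the forms $\chi_j=1$, $\chi_j+\chi_{j'}=\chi_{j''}$ and $\chi_j\chi_{j'}=1$ in unknowns $\chi_1,\dots,\chi_r\in[1/2,2]$. Solvability is $\exists\R$-complete~\cite{AAM}.

\section{Split Equality Problems}\label{secSEP}

Suppose that $0\in C$ and $0\in Q$. At the zero solution, condition \eqref{HXY} reads
\begin{equation}\label{dual}
(\bar A\tr)^{-1}(-N_C)\cap(\bar B\tr)^{-1}(N_Q)=\{0\}.
\end{equation}
Its primal counterpart is
\begin{equation}\label{primal}
\{(x,y)\in T_C\times T_Q:\bar Ax=\bar By\}=\{(0,0)\}.
\end{equation}

\begin{theorem}\label{thmSEP}
Let $D\subset\R^d$ be a closed convex set containing the origin, and consider {\rm(SEP)} with $C=Q=D^k$.
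\begin{itemize}
\item[\rm(a)] Suppose that $D$ is flat at the origin. Then, for all $k$, $l$ and $(\bar A,\bar B)$, the map $S$ is Lipschitz-like at $((\bar A,\bar B),(0,0))$ if and only if \eqref{dual} or \eqref{primal} holds. The same is true for any $C$ and $Q$ such that $C\times Q$ is flat at the origin.
\item[\rm(b)] Suppose that $D$ is not flat at the origin. Then there are a finite set $\Gamma\subset\R$ and a polynomial-time algorithm that maps each instance $\varphi$ of positive one-in-three satisfiability to integers $k,l$ and matrices $\bar A,\bar B$ with entries in $\Gamma$, with the following properties:
\begin{itemize}
\item[\rm(b1)] $S(\bar A,\bar B)=\{(0,0)\}$, and both \eqref{dual} and \eqref{primal} fail;
\item[\rm(b2)] if $\varphi$ has no solution, then $S$ is Lipschitz-like at $((\bar A,\bar B),(0,0))$;
\item[\rm(b3)] if $\varphi$ has a solution, then $S$ is discontinuous near $((\bar A,\bar B),(0,0))$.
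\end{itemize}
In particular, the equivalence in {\rm(a)} is false for $D$, and deciding Lipschitz-likeness at the zero solution is coNP-hard.
\end{itemize}
\end{theorem}

\begin{remark}
The elements of $\Gamma$ are treated as letters of a finite alphabet, so no arithmetic assumption on $D$ is needed. By (b2) and (b3), it is equally hard to decide H\"older-likeness of any order, or to approximate the Lipschitz modulus within any finite factor.
\end{remark}

The following examples show which sets fall under each case.

\begin{example}
Suppose that $D$ coincides with a closed convex cone near the origin, as cones and polyhedra do. If $(v,w)$ is complementary and $t$ is small, then $tw\in D$, $v\in N(tw;D)$ and $\ip v{tw}=0$. So $D$ is flat at the origin. Examples 3.3 and 3.4 of~\cite{HXY} are of this kind, and they satisfy \eqref{primal}.
\end{example}

\begin{example}\label{smooth}
Let $D=\{y:g(y)\le0\}$, where $g:\R^d\to\R$ is convex and $C^2$, $g(0)=0$ and $a=\nabla g(0)\ne0$. Put $H=\nabla^2g(0)$. Then $N_D=\R_+a$ and $T_D=\{w:\ip aw\le0\}$. At boundary points $u$, Taylor's formula gives
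\[
\ip{\nabla g(u)}u=\tfrac12\ip{Hu}u+o(\|u\|^2).
\]
For every $w\perp a$ and every sequence $(t_i)$ there are boundary points $u_i$ with $u_i/t_i\to w$. Since $H$ is positive semidefinite, the flat pairs are exactly
\[
(0,w)\ \text{ with }\ip aw\le0,\qquad (\lambda a,w)\ \text{ with }\lambda>0,\ \ip aw=0,\ Hw=0,
\]
and they are flat along every sequence. Thus $D$ is flat at the origin if and only if $Hw=0$ for all $w\perp a$.
\end{example}

\begin{example}
Let $D=\{y\in\R^2:y_1\ge|y_2|^p\}$ with $p>1$. At a boundary point $u$, the normal $v$ with first coordinate $-1$ satisfies $\ip vu=(p-1)|u_2|^p$. So $D$ falls under (a) for $p>2$ and under (b) for $1<p\le2$.
\end{example}

The proof uses four lemmas. The first translates stability into a statement about flat pairs. Let $\Omega\subset\R^\nu$ be closed and convex with $0\in\Omega$, and put
\[
\Sigma(M)=\{u\in\Omega:Mu=0\},\qquad M\in\R^{l\times\nu}.
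\]
For $\Omega=C\times Q$ and $M=(A,-B)$, this is $S(A,B)$.

\begin{lemma}\label{crit}
The map $\Sigma$ fails to be Lipschitz-like at $(\bar M,0)$ if and only if there are $z\ne0$ and $w\ne0$ such that $\bar Mw=0$ and $(\bar M\tr z,w)$ is flat. If the sequences in \eqref{flat} for such a pair can be chosen with $\ip{v_i}{u_i}=0$, then $\Sigma$ is discontinuous near $(\bar M,0)$.
\end{lemma}

\begin{proof}
Suppose that such $z$ and $w$ exist. By (F3) we may assume $\|z\|=1$. Take $u_i,v_i$ as in \eqref{flat}. For large $i$ put $e_i=u_i/\|u_i\|$ and $\beta_i=\ip{v_i}{e_i}$. Then $e_i\to w/\|w\|$ and $0\le\beta_i=o(\|u_i\|)$. The matrices
\[
M_i=\big(\bar M+z(v_i-\bar M\tr z)\tr\big)(I-e_ie_i\tr)
\]
satisfy $M_i\to\bar M$, $u_i\in\Sigma(M_i)$ and $M_i\tr z=v_i-\beta_ie_i$.

Let $\eta>0$ with $\eta\ge\beta_i$, and let $u\in\Sigma(M_i-\eta ze_i\tr)$. Taking the inner product of the equation for $u$ with $z$ gives
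\[
(\beta_i+\eta)\ip{e_i}u=\ip{v_i}u\le\ip{v_i}{u_i}=\beta_i\|u_i\|.
\]
Hence $\ip{e_i}u\le\|u_i\|/2$, and so
\begin{equation}\label{far}
\dist\big(u_i,\Sigma(M_i-\eta ze_i\tr)\big)\ge\|u_i\|/2.
\end{equation}
The choice $\eta=\beta_i+\|u_i\|^2=o(\|u_i\|)$ shows that $\Sigma$ is not Lipschitz-like at $(\bar M,0)$. If $\beta_i=0$, then \eqref{far} holds for all $\eta>0$, so $\Sigma$ is not inner semicontinuous at $(M_i,u_i)$.

Conversely, suppose that $\Sigma$ is not Lipschitz-like at $(\bar M,0)$. Then there are $M_i,M_i'\to\bar M$ and $p_i\in\Sigma(M_i')$ with $p_i\to0$ and
\[
\rho_i:=\dist(p_i,\Sigma(M_i))>i\|M_i-M_i'\|.
\]
Since $0\in\Sigma(M_i)$, we have $0<\rho_i\le\|p_i\|$. Put $\mu_i=2\|p_i\|/i$, and let $u_i$ minimize $\|M_iu\|+\mu_i\|u-p_i\|$ over $\Omega$. Comparison with $u=p_i$ gives
\[
\|M_iu_i\|+\mu_i\|u_i-p_i\|\le\|(M_i-M_i')p_i\|<\mu_i\rho_i/2.
\]
Thus $\|u_i-p_i\|<\rho_i/2$, and therefore $M_iu_i\ne0$. The number $t_i=\|u_i\|$ lies between $\|p_i\|/2$ and $3\|p_i\|/2$. It follows that $\mu_i\le4t_i/i$ and $\|M_iu_i\|\le\mu_it_i$.

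Put $z_i=-M_iu_i/\|M_iu_i\|$. The optimality condition for $u_i$ gives $v_i\in N(u_i;\Omega)$ with $\|v_i-M_i\tr z_i\|\le\mu_i$. Hence
\[
0\le\ip{v_i}{u_i}\le-\|M_iu_i\|+\mu_it_i\le4t_i^2/i.
\]
Along a subsequence, $z_i\to z$ and $u_i/t_i\to w$ with $\|z\|=\|w\|=1$. Then $\bar Mw=0$ and $(\bar M\tr z,w)$ is flat.
\end{proof}

The second lemma extracts a single well-placed pair from an arbitrary set that is not flat. For such a set, each pair may be flat along a sequence of its own, so it is necessary to pass to a power of $D$.

\begin{lemma}\label{pair}
Suppose that $D$ is not flat at the origin. Then, for some $h\ge1$ and $\Theta=D^{2h}$, there are nonzero vectors $v,w$ such that
\begin{itemize}
\item[\rm(i)] $v\in N_\Theta$ and $w\in\ri(T_\Theta\cap v^\perp)$;
\item[\rm(ii)] neither $(v,w)$ nor $(v,-w)$ is flat for $\Theta$;
\item[\rm(iii)] $-v\notin N_\Theta$.
\end{itemize}
\end{lemma}

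\begin{proof}
Call a pair \emph{strict} for a set if it satisfies (i) for that set. A product of strict pairs is strict for the product of the sets. A convex set lies in the closure of its relative interior, so there is a sequence of strict pairs $(v^j,w^j)$ for $D$ that is dense among its complementary pairs.

Suppose that, for every $h$, the first $h$ pairs are flat along a common sequence. Choose $t_h<1/h$ with $\delta_{t_h}(v^j,w^j)<1/h$ for all $j\le h$. By (F5), every complementary pair is then flat along $(t_h)$, contrary to the hypothesis. So, by (F4), for some $h$ the strict pair
\[
v^*=(v^1,\dots,v^h),\qquad w^*=(w^1,\dots,w^h)
\]
is not flat for $D^h$. By (F2), both vectors are nonzero.

Let $\epsilon=-1$ if $-w^*\in T_{D^h}$, and let $\epsilon=1$ otherwise. If $\epsilon=-1$, the cone $T_{D^h}\cap(v^*)^\perp$ has $0=\frac12(w^*-w^*)$ in its relative interior, so it is a subspace. In both cases $(v^*,\epsilon w^*)$ is therefore strict. Put $v=(v^*,v^*)$ and $w=(w^*,\epsilon w^*)$. Then (i) holds.

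The pair $(v,w)$ has the block $(v^*,w^*)$, so it is not flat. If $\epsilon=-1$, the same is true of $(v,-w)$. If $\epsilon=1$, then $(v,-w)$ is not complementary. This proves (ii).

Finally, if $-v\in N_\Theta$, then $\Theta\subset v^\perp$. Every $u\in\Theta$ then satisfies $v\in N(u;\Theta)$ and $\ip vu=0$. Taking $u_i$ as in (F2) shows that $(v,w)$ is flat, contrary to (ii).
\end{proof}

The third lemma is combinatorial.

\begin{lemma}\label{comb}
From an instance $\varphi$ of positive one-in-three satisfiability one can construct, in polynomial time, subspaces $\Lambda,X\subset\R^s$ and bases of $\Lambda,\Lambda^\perp,X,X^\perp$ with entries in $\{0,\pm1\}$ such that:
\begin{itemize}
\item[\rm(i)] each of $\Lambda$ and $X$ contains a vector with positive coordinates;
\item[\rm(ii)] if $\varphi$ has a solution, there are nonzero $\lambda\in\Lambda\cap\R^s_+$ and $\xi\in X\cap\R^s_+$ with disjoint supports;
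\item[\rm(iii)] if there are nonzero $\lambda\in\Lambda\cap\R^s_+$ and $\xi\in X$ with disjoint supports, then $\varphi$ has a solution.
\end{itemize}
\end{lemma}

\begin{proof}
Use two coordinates $j,\bar j$ for each variable and one coordinate for each clause $c$. With free parameters $\lambda_0,\dots,\lambda_r$ and $\xi_0,\dots,\xi_r$, define
\begin{align*}
\Lambda:&\quad\lambda_{\bar j}=\lambda_0-\lambda_j,\qquad\lambda_c=\textstyle\sum_{j\in c}\lambda_j-\lambda_0,\\
X:&\quad\xi_{\bar j}=\xi_0-\xi_j,\qquad\ \ \xi_c=\xi_0.
\end{align*}
Here $\lambda_0$ and $\xi_0$ are not coordinates. Setting one parameter equal to $1$ and the others to $0$ gives bases of $\Lambda$ and $X$. Bases of the orthogonal complements are given by the coefficients of the independent equations
\begin{align*}
\lambda_j+\lambda_{\bar j}&=\lambda_1+\lambda_{\bar1}\quad(j\ge2), &\lambda_c+\lambda_{\bar j}&=\lambda_{j'}+\lambda_{j''}\quad(c=\{j<j'<j''\}),\\
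\xi_j+\xi_{\bar j}&=\xi_1+\xi_{\bar1}\quad(j\ge2), &\xi_c&=\xi_1+\xi_{\bar1}.
\end{align*}

For (i), take $\lambda_0=\xi_0=2$ and $\lambda_j=\xi_j=1$ for $j\ge1$. For (ii), given a solution $\alpha$, take $\lambda_0=\xi_0=1$, $\lambda_j=\alpha_j$ and $\xi_j=1-\alpha_j$.

For (iii), note that $\lambda_0=\lambda_j+\lambda_{\bar j}\ge0$, and that $\lambda_0=0$ would force $\lambda=0$. So we may assume $\lambda_0=1$. Suppose that $\xi_0=0$. Then $\xi_{\bar j}=-\xi_j$, and one of $\lambda_j,\lambda_{\bar j}$ is positive, so $\xi_j=\xi_{\bar j}=0$ for every $j$. This gives $\xi=0$, which is excluded. Hence $\xi_0\ne0$. Then $\lambda_c=0$ for every clause. Also, one of $\xi_j,\xi_{\bar j}$ is nonzero, so $\lambda_j\in\{0,1\}$. Thus $(\lambda_1,\dots,\lambda_r)$ solves $\varphi$.
\end{proof}

We now embed $\Lambda$ and $X$ into a power of $\Theta$ without creating unwanted multipliers or directions. Let $\Theta\subset\R^\nu$ be any closed convex set containing the origin, with nonzero vectors $v,w$ satisfying (i)--(iii) of Lemma~\ref{pair}. Put
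\[
F=T_\Theta\cap v^\perp,\qquad G=(\operatorname{span}F)\cap w^\perp,\qquad E=v^\perp\cap F^\perp.
\]
Then $\R^\nu=\R v\oplus\R w\oplus G\oplus E$ is an orthogonal decomposition. Consequently, the subspaces
\begin{equation}\label{L}
L=(X\otimes w)\oplus(\Lambda^\perp\otimes v)\oplus E^s,\qquad
L^\perp=(X^\perp\otimes w)\oplus(\Lambda\otimes v)\oplus G^s
\end{equation}
of $(\R^\nu)^s$ are orthogonal complements. Fix bases of $E$ and $G$. Let $\Gamma$ consist of $0$, the coordinates of $v$, $w$ and these basis vectors, and their negatives. Lemma~\ref{comb} then provides bases of $L$ and $L^\perp$ with entries in $\Gamma$, in polynomial time.

\begin{lemma}\label{embed}
The subspace $L$ has the following properties.
\begin{itemize}
\item[\rm(i)] $L\cap\Theta^s=\{0\}$, while $L\cap T_\Theta^s\ne\{0\}$ and $L^\perp\cap N_\Theta^s\ne\{0\}$.
\item[\rm(ii)] There is a flat pair $(\mathbf v,\mathbf w)$ for $\Theta^s$ with $0\ne\mathbf v\in L^\perp$ and $0\ne\mathbf w\in L$ if and only if $\varphi$ has a solution. In that case the pair and the sequences in \eqref{flat} can be chosen with $\ip{v_i}{u_i}=0$.
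\end{itemize}
\end{lemma}

\begin{proof}
Let $\lambda^\circ\in\Lambda$ and $\xi^\circ\in X$ have positive coordinates. Then $\lambda^\circ\otimes v\in L^\perp\cap N_\Theta^s$ and $\xi^\circ\otimes w\in L\cap T_\Theta^s$, so these cones are nontrivial. We claim that
\begin{equation}\label{cones}
L\cap T_\Theta^s\subset X\otimes w,\qquad L^\perp\cap N_\Theta^s\subset(\Lambda\cap\R^s_+)\otimes v.
\end{equation}

Let $\mathbf w=(w_1,\dots,w_s)\in L\cap T_\Theta^s$. Then $\sum_b\lambda^\circ_b\ip v{w_b}=0$, and every term is nonpositive. So each $w_b$ lies in $F\subset\R w\oplus G$. By \eqref{L}, $\mathbf w\in X\otimes w$.

Let $\mathbf v=(v_1,\dots,v_s)\in L^\perp\cap N_\Theta^s$. Pairing with $\xi^\circ\otimes w$ gives, in the same way, $\ip{v_b}w=0$ for every $b$. The functional $v_b$ is nonpositive on $F$ and vanishes at the point $w\in\ri F$, so it vanishes on $F$. By \eqref{L}, $\mathbf v=\lambda\otimes v$ with $\lambda\in\Lambda$. Since $-v\notin N_\Theta$, we have $\lambda\ge0$. This proves \eqref{cones}.

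By \eqref{cones}, a nonzero element of $L\cap\Theta^s$ would have a block $\xi_bw\in\Theta$ with $\xi_b\ne0$. Then $u=t\xi_bw$ lies in $\Theta$ for $0<t\le1$, with $v\in N(u;\Theta)$ and $\ip vu=0$. So $(v,w)$ or $(v,-w)$ would be flat. This contradiction completes (i).

Let $(\mathbf v,\mathbf w)$ be a flat pair as in (ii). By (F1) and \eqref{cones}, it equals $(\lambda\otimes v,\xi\otimes w)$ with nonzero $\lambda\in\Lambda\cap\R^s_+$ and $\xi\in X$. By (F4), every block $(\lambda_bv,\xi_bw)$ is flat. If $\lambda_b\xi_b\ne0$, then $(v,w)$ or $(v,-w)$ is flat by (F3), which is impossible. Hence $\lambda$ and $\xi$ have disjoint supports, and $\varphi$ has a solution by Lemma~\ref{comb}(iii).

Conversely, if $\varphi$ has a solution, take $\lambda,\xi$ from Lemma~\ref{comb}(ii). Every block of $(\lambda\otimes v,\xi\otimes w)$ is of the form in (F2), and (F4) gives the assertion.
\end{proof}

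\noindent\textbf{Proof of Theorem~\ref{thmSEP}.} Put $\Omega=C\times Q$ and $\bar M=(\bar A,-\bar B)$. Condition \eqref{dual} fails exactly when $\bar M\tr z\in N_\Omega$ for some $z\ne0$. Condition \eqref{primal} fails exactly when $\bar Mw=0$ for some nonzero $w\in T_\Omega$.

(a) If $S$ is not Lipschitz-like, both conditions fail by Lemma~\ref{crit} and (F1). Conversely, suppose that both fail, with witnesses $z$ and $w$. Then $\ip{\bar M\tr z}w=0$, so $(\bar M\tr z,w)$ is complementary. The set $\Omega$ is flat at the origin, by hypothesis or by (F4). Hence this pair is flat, and Lemma~\ref{crit} shows that $S$ is not Lipschitz-like.

(b) Take $\Theta=D^{2h}$, $v$ and $w$ from Lemma~\ref{pair}. These objects and the set $\Gamma$ do not depend on $\varphi$. Put $k=hs$, so that $\Theta^s=D^k\times D^k$. Let the rows of $\bar M=(\bar A,-\bar B)$ be the basis of $L^\perp$ described above. Then $\ker\bar M=L$, and $z\mapsto\bar M\tr z$ is a bijection onto $L^\perp$. Property (b1) is Lemma~\ref{embed}(i). Properties (b2) and (b3) follow from Lemmas~\ref{embed}(ii) and~\ref{crit}. Any unsolvable instance, such as the four triples of $\{1,2,3,4\}$, contradicts the equivalence in (a). \hfill$\Box$

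\section{Split Feasibility Problems}\label{secSFP}

For (SFP) with $0\in C$ and $0\in Q$, the two first-order conditions are
\begin{equation}\label{SFPtests}
(\bar A\tr)^{-1}(-N_C)\cap N_Q=\{0\}\qquad\text{and}\qquad T_C\cap\bar A^{-1}(T_Q)=\{0\}.
\end{equation}

\begin{theorem}\label{thmSFP}
Let $D\subset\R^d$ be a closed convex set containing the origin, and consider {\rm(SFP)} with $C=\R^n$ and $Q=D^k$.
\begin{itemize}
\item[\rm(a)] If $D$ is flat at the origin, then, for all $n$, $k$ and $\bar A$, the map $S_1$ is Lipschitz-like at $(\bar A,0)$ if and only if one of the conditions \eqref{SFPtests} holds. The same is true for any $C$ and $Q$ such that $C\times Q$ is flat at the origin.
\item[\rm(b)] If $D$ is not flat at the origin, there are a finite set $\Gamma\subset\R$ and a polynomial-time algorithm that maps each instance $\varphi$ of positive one-in-three satisfiability to integers $n,k$ and a matrix $\bar A$ with entries in $\Gamma$, with the following properties. One has $S_1(\bar A)=\{0\}$, and both conditions \eqref{SFPtests} fail. The map $S_1$ is Lipschitz-like at $(\bar A,0)$ if $\varphi$ has no solution, and it is discontinuous near $(\bar A,0)$ otherwise.
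\end{itemize}
\end{theorem}

To state exact complexity results, let ${\rm Zero}(D)$ be the following problem: given $\bar A\in\mathbb Q^{kd\times n}$, decide whether the map $S_1$ for $C=\R^n$ and $Q=D^k$ is Lipschitz-like at $(\bar A,0)$. Let $\mathbb S^2$ be the space of symmetric $2\times2$ matrices, and put
\[
D_\circ=\{y\in\R^2:(y_1-1)^2+y_2^2\le1\},\qquad
D_\star=\{(Y,y)\in\mathbb S^2\times\R^2:Y\succeq yy\tr\}.
\]
By the Schur complement, $D_\star\subset\R^5$ is defined by one $3\times3$ linear matrix inequality.

\begin{theorem}\label{thmExact}
\leavevmode
\begin{itemize}
\item[\rm(a)] Let $D$ be a smooth set as in Example~\ref{smooth}, with $a$ and $H$ rational. If $Hw=0$ for all $w\perp a$, then ${\rm Zero}(D)$ is in {\rm P}. Otherwise it is coNP-complete. The problem ${\rm Zero}(D_\circ)$ is coNP-complete even for matrices with entries in $\{0,\pm1\}$.
\item[\rm(b)] If $D$ is a closed convex semialgebraic set defined over $\mathbb Q$ and $0\in D$, then ${\rm Zero}(D)$ belongs to $\forall\R$. The problem ${\rm Zero}(D_\star)$ is $\forall\R$-complete.
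\end{itemize}
\end{theorem}

\begin{remark}
The set on the left of \eqref{HXY} equals
\[
\{z:\ip z{\bar Ax-\bar By}\ge0\text{ for all }(x,y)\in C\times Q\},
\]
so it does not depend on the solution. By~\cite[Theorem 4.1]{HXY}, stability at any \emph{nonzero} solution is therefore equivalent to the first condition in \eqref{SFPtests}. For the sets in Theorem~\ref{thmExact}(a), this is checked by linear programming. For $D_\star$, it is a convex system of $2\times2$ matrix inequalities.
\end{remark}

The mechanism behind the lower bounds is already visible with two discs.

\begin{example}
Let $n=1$, $Q=D_\circ^2$ and $\bar A=(0,1,0,\beta)\tr$. For every $\beta$ we have $S_1(\bar A)=\{0\}$, and both conditions \eqref{SFPtests} fail. For $A=(a_1,a_2,a_3,a_4)\tr$ with both blocks nonzero, $S_1(A)$ is the intersection of the segments from $0$ to $2a_1/(a_1^2+a_2^2)$ and from $0$ to $2a_3/(a_3^2+a_4^2)$. So $S_1$ is Lipschitz near $\bar A$ if $\beta\ne0$.

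Now let $\beta=0$. For $\varepsilon>0$, the matrix $(\varepsilon,1,0,0)\tr$ has the solution $2\varepsilon/(1+\varepsilon^2)$. Making $a_3$ negative, however slightly, leaves only the solution $0$. Here a multiplier supported on the second block and a direction supported on the first block produce a discontinuity.
\end{example}

The proofs rest on the following transfer lemma. One implication in its first assertion is contained in the proof of~\cite[Theorem 4.1]{HXY}.

\begin{lemma}\label{transfer}
Let $0\in C$, $0\in Q$ and $l=m$. Then $S_1$ is Lipschitz-like at $(\bar A,0)$ if and only if $S$ is Lipschitz-like at $((\bar A,I),(0,0))$. If $S$ is discontinuous near the latter point, then $S_1$ is discontinuous near the former. For $C=\R^n$, the map $S_1$ fails to be Lipschitz-like at $(\bar A,0)$ if and only if
\begin{equation}\label{SFPcrit}
\text{there are }x\ne0\text{ and }v\ne0\text{ such that }\bar A\tr v=0\text{ and }(v,\bar Ax)\text{ is flat for }Q.
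\end{equation}
\end{lemma}

\begin{proof}
For invertible $B$ and $K=B^{-1}A$, we have $S(A,B)=\{(x,Kx):x\in S_1(K)\}$. The map $(A,B)\mapsto K$ is Lipschitz near $(\bar A,I)$, and
\[
\|Kx-K'x'\|\le\|K\|\,\|x-x'\|+\|K-K'\|\,\|x'\|.
\]
Hence Lipschitz-likeness passes from $S_1$ to $S$. So does inner semicontinuity at corresponding points, which gives the second assertion. Conversely, Lipschitz-likeness passes from $S$ to $S_1$ by fixing $B=I$ and discarding the $y$-component.

For the last assertion, apply Lemma~\ref{crit} with $\Omega=\R^n\times Q$, $\bar M=(\bar A,-I)$ and $z=-v$. The flat pairs for $\R^n$ are exactly the pairs $(0,x)$, and they are flat along every sequence. So (F4) gives \eqref{SFPcrit}.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thmSFP}.} Part (a) follows from Theorem~\ref{thmSEP}(a), (F4) and Lemma~\ref{transfer}.

For (b), put $Q=\Theta^s$, and let the columns of $\bar A$ be the basis of the subspace $L$ in \eqref{L}. Then $\bar A$ is injective with range $L$, and $\ker\bar A\tr=L^\perp$. By Lemma~\ref{embed}(i), $S_1(\bar A)=\{0\}$ and both conditions \eqref{SFPtests} fail. By Lemma~\ref{embed}(ii), condition \eqref{SFPcrit} holds exactly when $\varphi$ has a solution. In that case the sequences can be chosen with $\ip{v_i}{u_i}=0$, so Lemmas~\ref{crit} and~\ref{transfer} give the discontinuity. \hfill$\Box$

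\medskip
\noindent\textbf{Proof of Theorem~\ref{thmExact}.} Write $\bar A_1,\dots,\bar A_k$ for the $d\times n$ blocks of $\bar A$.

(a) Linear programming decides in polynomial time whether a rational homogeneous system of linear inequalities has a nonzero solution. In the flat case, both conditions \eqref{SFPtests} are of this form, so the problem is in P.

In general, by Example~\ref{smooth} and (F4), condition \eqref{SFPcrit} holds if and only if there is a set $J\subset\{1,\dots,k\}$ for which both of the following systems have a nonzero solution:
\begin{gather*}
\lambda\in\R^J_+,\qquad\textstyle\sum_{b\in J}\lambda_b\bar A_b\tr a=0;\\
\ip a{\bar A_bx}\le0\ \ (1\le b\le k),\qquad\ip a{\bar A_bx}=0,\ \ H\bar A_bx=0\ \ (b\in J).
\end{gather*}
The set $J$ is a certificate of instability, so the problem is in coNP.

If $D$ is not flat, choose a rational $w\perp a$ with $Hw\ne0$, and let $v$ be a positive rational multiple of $a$. Then (i)--(iii) of Lemma~\ref{pair} hold with $\Theta=D$, and $E=\{0\}$. The matrix in the proof of Theorem~\ref{thmSFP}(b) is therefore rational, which proves coNP-hardness. For $D_\circ$, take $v=(-1,0)$ and $w=(0,1)$.

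(b) (\emph{Membership.}) We use two standard facts~\cite{BCR}: quantifiers can be eliminated over the reals, and a semialgebraic function of $t>0$ has a limit, possibly infinite, as $t\downarrow0$. The function $(t,v,w)\mapsto\delta_t(v,w)$ for $D$ is semialgebraic over $\mathbb Q$. By (F5), a pair that is flat along one sequence is therefore flat along all sequences. Moreover, the set $Z$ of flat pairs has a fixed quantifier-free description with integer coefficients. By (F4), condition \eqref{SFPcrit} is the existential sentence
\[
\exists\,x\ne0\ \ \exists\,v\ne0:\qquad\bar A\tr v=0,\quad(v_b,\bar A_bx)\in Z\quad(1\le b\le k),
\]
whose size is polynomial in the input.

(\emph{Flat pairs of $D_\star$.}) Lipschitz-likeness does not depend on the inner product, so we use the trace inner product on $\mathbb S^2$. Write the points of $D_\star$ as $(P+yy\tr,y)$ with $P\succeq0$. Maximizing a linear functional over $P$ and $y$ separately shows that the normals at such a point are the vectors
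\[
(-V,2Vy)\qquad\text{with }V\succeq0,\ \ip VP=0.
\]
The inner product of this normal with the point equals $y\tr Vy$. Also $T_{D_\star}=\{(W,w):W\succeq0\}$. It follows that every flat pair has the form
\begin{equation}\label{starpairs}
\big((-V,0),(W,w)\big)\qquad\text{with }V,W\succeq0,\quad\ip VW=0,\quad Vw=0.
\end{equation}
Conversely, every such pair is flat along every sequence, since $(-V,0)$ is normal at $(tW+t^2ww\tr,tw)$ and is orthogonal to this point.

(\emph{Hardness.}) Take an instance of ETR-INV. Let the parameters $(\chi_0,\chi_1,\dots,\chi_r,\sigma)$ range over the solutions of its homogenized linear equations, in which $\chi_j=1$ is replaced by $\chi_j=\chi_0$. We use one block $0$, one block for each variable $j$, and one block $e$ for each equation $\chi_j\chi_{j'}=1$. Let $\Lambda\subset(\mathbb S^2)^k$ consist of the tuples
\[
V_0=\sigma I,\qquad
V_j=\begin{pmatrix}2\chi_j-\chi_0+\sigma&0\\0&2\chi_0-\chi_j+\sigma\end{pmatrix},\qquad
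V_e=\begin{pmatrix}\chi_j+\sigma&\chi_0\\\chi_0&\chi_{j'}+\sigma\end{pmatrix}.
\]
Let $X\subset(\R^2)^k$ consist of the tuples
\[
w_0=(\xi_0,0),\qquad w_j=0,\qquad w_e=(\xi_0,\xi_e),
\]
with free parameters $\xi_0$ and $\xi_e$. Let the columns of $\bar A$ be a rational basis of $\Lambda^\perp\times X$, regarded as a subspace of $(\mathbb S^2\times\R^2)^k$. Such a basis is computable in polynomial time.

Since $(I,\dots,I)\in\Lambda$, the only element of $\Lambda^\perp$ with positive semidefinite blocks is $0$. By \eqref{starpairs}, condition \eqref{SFPcrit} thus says that there are nonzero $V\in\Lambda$ and $w\in X$ with
\begin{equation}\label{star}
V_b\succeq0\quad\text{and}\quad V_bw_b=0\qquad\text{for every block }b.
\end{equation}
A solution of the instance gives \eqref{star}: take $\chi_0=\xi_0=1$, $\sigma=0$ and $\xi_e=-\chi_j$.

Conversely, assume \eqref{star}. Block $0$ gives $\sigma\ge0$. If $\chi_0=\sigma=0$, then the blocks $V_j$ force $\chi_j=0$ for all $j$, so $V=0$; hence this case is excluded. Suppose that $\xi_0=0$. Then $\xi_e\ne0$ for some $e$, and $V_ew_e=0$ gives $\chi_0=0$ and $\chi_{j'}=-\sigma$. The first diagonal entry of $V_{j'}$ is then $-\sigma$, so $\sigma=0$, which is the excluded case.

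Therefore $\xi_0\ne0$, and $V_0w_0=0$ gives $\sigma=0$. The blocks $V_j$ now give $\chi_0/2\le\chi_j\le2\chi_0$. So $\chi_0>0$, and we may scale to $\chi_0=1$. Every $V_e$ has the nonzero kernel vector $w_e$, so $\chi_j\chi_{j'}=1$. Thus $\chi_1,\dots,\chi_r$ solve the instance.

We have shown that $S_1$ is Lipschitz-like at $(\bar A,0)$ exactly when the instance has no solution. This proves $\forall\R$-hardness. \hfill$\Box$

\section{Conclusion}\label{concl}

The restriction to nonzero solutions in the theorems of Huong, Xu and Yen marks a change in the nature of the problem. For constraint sets built from copies of a fixed convex set $D$, their condition and its primal counterpart decide stability of the zero solution exactly when $D$ is flat at the origin. For every other $D$ the question is coNP-hard. For split feasibility it is coNP-complete for a disc and $\forall\R$-complete for a five-dimensional spectrahedron. We have not determined which semialgebraic sets give a coNP-complete problem and which give an $\forall\R$-complete one.

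\begin{thebibliography}{99}\small
\bibitem{AAM} M. Abrahamsen, A. Adamaszek, T. Miltzow, The art gallery problem is $\exists\R$-complete, J. ACM 69 (2022), Article 4.
\bibitem{Aub} J.-P. Aubin, Lipschitz behavior of solutions to convex minimization problems, Math. Oper. Res. 9 (1984), 87--111.
\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.
\bibitem{BJO} M. Bodirsky, P. Jonsson, T. von Oertzen, Essential convexity and complexity of semi-algebraic constraints, Log. Methods Comput. Sci. 8(4) (2012).
\bibitem{CE} Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221--239.
\bibitem{Chung} S.-J. Chung, NP-completeness of the linear complementarity problem, J. Optim. Theory Appl. 60 (1989), 393--399.
\bibitem{Cox} G. E. Coxson, The P-matrix problem is co-NP-complete, Math. Program. 64 (1994), 173--178.
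\bibitem{DR} A. L. Dontchev, R. T. Rockafellar, Characterizations of strong regularity for variational inequalities over polyhedral convex sets, SIAM J. Optim. 6 (1996), 1087--1105.
\bibitem{GJ} M. R. Garey, D. S. Johnson, Computers and Intractability, Freeman, 1979.
\bibitem{Gf} H. Gfrerer, First order and second order characterizations of metric subregularity and calmness of constraint set mappings, SIAM J. Optim. 21 (2011), 1439--1474.
\bibitem{GM} H. Gfrerer, B. S. Mordukhovich, Robinson stability of parametric constraint systems via variational analysis, SIAM J. Optim. 27 (2017), 438--465.
\bibitem{HXY} V. T. Huong, H.-K. Xu, N. D. Yen, Stability analysis of split equality and split feasibility problems, arXiv:2410.16856 (2024).
\bibitem{HXY2} V. T. Huong, H.-K. Xu, N. D. Yen, Stability of nonhomogeneous split equality and split feasibility problems with possibly nonconvex constraint sets, arXiv:2411.11019 (2024).
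\bibitem{Mou} A. Moudafi, Alternating CQ-algorithm for convex feasibility and split fixed-point problems, J. Nonlinear Convex Anal. 15 (2014), 809--818.
\bibitem{RTM} S. Reich, M. T. Truong, T. N. H. Mai, The split feasibility problem with multiple output sets in Hilbert spaces, Optim. Lett. 14 (2020), 2335--2353.
\bibitem{Rob} S. M. Robinson, Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems, SIAM J. Numer. Anal. 13 (1976), 497--513.
\bibitem{Sch} T. J. Schaefer, The complexity of satisfiability problems, Proc. 10th ACM Symposium on Theory of Computing (1978), 216--226.
\bibitem{U1} A. Uderzo, On Lipschitzian properties of multifunctions defined implicitly by ``split'' feasibility problems, arXiv:2603.29703 (2026).
\bibitem{U2} A. Uderzo, First-order approximations of multifunctions defined implicitly by ``split'' feasibility problems with applications to optimization, arXiv:2608.28319 (2026).
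\end{thebibliography}

\end{document}
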